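# Submodularity and curvature: a short proof of optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider maximizing a monotone submodular function over the independent sets of a matroid, when the function has curvature $c$ with respect to the optimum. Vondrák [18] proved that the continuous greedy algorithm achieves the factor $\frac1c(1-e^{-c})$, and that any larger constant factor costs exponentially many value queries. We give a short, self-contained proof of both statements. The main simplification is in the lower bound, where an explicit set function, truncated at height $OPT/c$, replaces the smoothing construction and its error analysis. The same truncation makes large queries useless and makes the curvature exactly $c$.

## § 1. Introduction

We study the problem
$$\max\{f(S):S\in\mathcal I\},$$
where $(X,\mathcal I)$ is a matroid on $n$ elements and $f:2^X\to\mathbb R_+$ is monotone and submodular. An algorithm learns about $f$ through value queries and about $\mathcal I$ through membership queries. Throughout, we write
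$$\rho=\frac{1-e^{-c}}{c}.$$

**Greedy algorithms.** The classical greedy algorithm achieves the factor $1-1/e$ on uniform matroids [14], which is best possible with polynomially many queries [13]. On general matroids it achieves $1/2$ [8]. The continuous greedy algorithm, followed by rounding, attains $1-1/e$ on every matroid [2, 17]. Later algorithms reach this factor by local search [7] and by a Poisson process [9].

**Curvature.** A function has total curvature at most $c$ if every element always retains at least a $1-c$ fraction of its singleton value. Under this assumption, Conforti and Cornuéjols [5] obtained the factor $\rho$ for uniform matroids. Vondrák [18] obtained it for all matroids under a weaker assumption, *curvature $c$ with respect to the optimum*, and proved a matching lower bound for that class. For total curvature, the optimal factor turned out to be $1-c/e$ [15]. This exceeds $\rho$ for $0<c<1$, so the lower bound of [15] does not imply that of [18].

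**Our results.** We reprove both theorems of [18], as Theorems 3.2 and 4.1 below.

Most of the work in [18] goes into the lower bound, and we know of no other proof of it. That proof interpolates between two continuous functions, adds a correction term to restore submodularity, and imports the properties of the result from [12]. It then estimates the curvature of the perturbed function in four cases, obtaining $c+\gamma$ for a small $\gamma>0$.

Our function is defined directly on sets. Its marginal values have a one-line formula, from which submodularity and the curvature inequality follow without error terms. A union bound then shows that the optimum is hidden. The instances have a unique optimum and curvature exactly $c$ with respect to it, and the case $c=1$ is included.

The analysis of the algorithm in [18] is already short. We keep its key inequality (Lemma 3.1), with proof, and replace the second-derivative estimate of the discretization error by a telescoping sum.

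**Earlier constructions.** Hiding a single optimal set goes back to Nemhauser and Wolsey [13]. The closest antecedent of our construction is the lower bound of Harshaw, Feldman, Ward and Karbasi [10] for weakly submodular functions. From it we borrow the form of (4.1), a geometric factor in a thresholded count times a linear factor in the excess. Such thresholded counts appear earlier in [16], and other explicit hard functions are given in [4, 6]. These constructions do not address curvature with respect to the optimum. What we add is the truncation at $OPT/c$ and the resulting curvature argument. The final indistinguishability argument is standard.

**Submodular Welfare.** Allocating items among players with submodular utilities is a special case of the problem above [17]. A remark at the end of Section 4 recovers the lower bound for this case too.

## § 2. Preliminaries

**Submodular functions.** For $j\notin S$, let $f_S(j)=f(S\cup\{j\})-f(S)$. A function is monotone and submodular exactly when these marginal values are nonnegative and nonincreasing in $S$. We always assume $f(\emptyset)=0$. If $h$ is monotone and submodular and $M\ge0$, then so is $\min\{h,M\}$, because its marginal values are $\min\{h_S(j),\max\{0,M-h(S)\}\}$.

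**Curvature.** Following [18], put
$$f(S+T)=f(S\cup T)+\sum_{j\in S\cap T}f_{(S\cup T)\setminus\{j\}}(j).$$
The *curvature of $f$ with respect to $S$* is the least $c\in[0,1]$ for which
$$f(S+T)-f(S)\ge(1-c)f(T)\qquad\text{for all }T\subseteq X. \tag{2.1}$$
We denote an optimal solution by $O$ and its value by $OPT$.

**Smooth submodular functions.** For $y\in[0,1]^X$, let $R$ contain each $j$ independently with probability $y_j$, and set $F(y)=\mathbf E[f(R)]$. This function is multilinear, and
$$\frac{\partial F}{\partial y_j}(y)=\mathbf E\big[f_{R\setminus\{j\}}(j)\big]. \tag{2.2}$$
Hence every coordinate of $\nabla F$ is nonnegative and nonincreasing in $y$.

**Matroids and their polytopes.** The polytope $P(\mathcal M)$ of a matroid $\mathcal M=(X,\mathcal I)$ is the convex hull of the vectors $\mathbf 1_I$, $I\in\mathcal I$. For nonnegative weights, the greedy algorithm finds a base whose indicator vector has maximum weight in $P(\mathcal M)$. Elements that lie in no independent set can be deleted, so we assume $f(\{j\})\le OPT$ for all $j$.

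## § 3. The continuous greedy algorithm

The algorithm is that of [17, 18], with the sample size made explicit.

Algorithm **ContinuousGreedy**$(f,\mathcal M)$:

1. Set $N=n^2$, $\delta=1/N$ and $y^0=\mathbf 0$.
2. For $i=0,\dots,N-1$, estimate each coordinate of $\nabla F(y^i)$ by averaging $n^5$ independent samples in (2.2). Choose $v^i\in P(\mathcal M)$ of maximum weight for these estimates, and set $y^{i+1}=y^i+\delta v^i$.
3. Return $y^N$, which lies in $P(\mathcal M)$ as the average of the $v^i$.

The following lemma and its argument are Vondrák's.

**Lemma 3.1.** *If $f$ has curvature at most $c$ with respect to an optimal solution $O$, then for every $y\in[0,1]^X$,*
$$\mathbf 1_O\cdot\nabla F(y)\ge OPT-cF(y).$$

*Proof.* Fix a set $R$. Submodularity, applied separately to $O\setminus R$ and $O\cap R$, and then (2.1) give
$$\sum_{j\in O}f_{R\setminus\{j\}}(j)\ \ge\ f(O+R)-f(R)\ \ge\ OPT-cf(R).$$
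Take expectations. $\square$

**Theorem 3.2.** *Let $f$ have curvature at most $c\in(0,1]$ with respect to an optimal solution. With probability at least $1-2n^3e^{-2n}$, **ContinuousGreedy** returns a point of value*
$$F(y^N)\ge\Big(\frac{1-e^{-c}}{c}-\frac3n\Big)OPT.$$

*Proof.* Write $F_i=F(y^i)$ and $w^i=\nabla F(y^i)$. All samples lie in $[0,OPT]$. By Hoeffding's inequality [11], each of the $n^3$ estimates errs by more than $OPT/n^2$ with probability at most $2e^{-2n}$. Suppose none does. Then Lemma 3.1 gives
$$v^i\cdot w^i\ \ge\ \mathbf 1_O\cdot w^i-\tfrac2nOPT\ \ge\ OPT-cF_i-\tfrac2nOPT.$$

The gradient never increases along the trajectory. So the numbers $D_i=\mathbf 1_X\cdot(w^i-w^{i+1})$ are nonnegative, and their sum telescopes to at most $\mathbf 1_X\cdot w^0\le n\,OPT$. For the same reason,
$$F_{i+1}-F_i\ \ge\ \delta\,v^i\cdot w^{i+1}\ \ge\ \delta\,(v^i\cdot w^i-D_i).$$
Together these give
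$$F_{i+1}\ge(1-c\delta)F_i+\delta\,OPT-\delta\big(\tfrac2nOPT+D_i\big).$$
The subtracted terms total at most $\frac3nOPT$ over all $N$ steps. Since $F_0=0$ and $0\le1-c\delta\le1$, we obtain
$$F_N\ \ge\ \Big(\frac{1-(1-c\delta)^N}{c}-\frac3n\Big)OPT\ \ge\ \Big(\rho-\frac3n\Big)OPT.\qquad\square$$

**Rounding.** For completeness, we recall how swap rounding [3] turns $y^N$ into a set. Choose each $v^i$ to be the indicator of a base, so that $y^N$ is a convex combination of bases. Take two distinct bases $B,B'$ in the combination, with coefficients $\lambda,\lambda'$. By symmetric exchange [1], there are $a\in B\setminus B'$ and $b\in B'\setminus B$ such that replacing $a$ by $b$ in $B$ gives a base, and so does replacing $b$ by $a$ in $B'$. Make the first replacement with probability $\lambda'/(\lambda+\lambda')$, and otherwise the second.

The point moves by a mean-zero multiple of $\mathbf 1_{\{a\}}-\mathbf 1_{\{b\}}$. In this direction $F$ has second derivative $-2\,\partial^2F/\partial y_a\partial y_b\ge0$, so its expected value does not drop. Repeat until $B=B'$, merge the two, and continue with another pair. After at most $nN$ swaps a single base $S$ remains, and $\mathbf E[f(S)]\ge F(y^N)$.

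## § 4. Proof of optimality

**Theorem 4.1.** *Fix $c\in(0,1]$ and $\beta>0$. Suppose that an algorithm, possibly randomized, achieves the factor $\frac{1+\beta}{c}(1-e^{-c})$ on all monotone submodular functions of curvature $c$ with respect to the optimum, either in expectation or with constant probability. Then it makes $2^{\Omega(n)}$ value queries in the worst case. This holds even for uniform matroids and instances with a unique optimum.*

The function below equals $1-(1-p)^{|S|}$ until $S$ contains more than $m$ elements of a hidden set $O$. From then on, the elements of $O$ no longer reduce one another's marginal values.

*Proof.* Fix an integer $d\ge4$ such that $\epsilon=1/d$ satisfies $(1-\epsilon)^{-2}\le1+\beta/2$. For $n\ge 6d^3/c$, set
$$m=\Big\lfloor\frac{cn}{6d^3}\Big\rfloor,\qquad k=(d-1)m,\qquad p=\frac{c}{dm},\qquad q=1-p.$$
Thus $mp=c\epsilon$ and $kp=c(1-\epsilon)<1$.

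**Construction.** Let $O\subset X$ have $k$ elements. Split $|S|$ into an excess and a remainder,
$$x(S)=\max\{0,|S\cap O|-m\},\qquad r(S)=|S\setminus O|+\min\{|S\cap O|,m\},$$
and define
$$u(S)=q^{r(S)}\big(1-p\,x(S)\big),\qquad h(S)=1-u(S). \tag{4.1}$$
Both $x$ and $r$ are nondecreasing, and $p\,x(S)<1$. So $u$ is positive and nonincreasing, and $h(\emptyset)=0$.

**Lemma 4.2.** *For $j\notin S$,*
$$h_S(j)=p\,q^{r(S)}\ \text{ if }j\in O,\qquad h_S(j)=p\,u(S)\ \text{ if }j\notin O. \tag{4.2}$$
*Consequently $h$ is monotone and submodular, and $O$ is its unique maximizer among sets of size at most $k$.*

*Proof.* Adding $j$ increases exactly one of $x$ and $r$ by one. If it increases $x$, then $j\in O$ and $u$ drops by $pq^{r(S)}$. If it increases $r$, then $u$ drops by $p\,u(S)$. For $j\in O$, the latter happens only when $x(S)=0$, and then $u(S)=q^{r(S)}$. This proves (4.2).

Both expressions in (4.2) are positive and nonincreasing in $S$. Hence $h$ is monotone and submodular, and a maximizer has size $k$. The first expression is at least the second, strictly so if $x(S)>0$. Exchanging an element outside $O$ for one in $O$ therefore never lowers $h$. Such exchanges lead from any other $k$-set to $O$, and the last one is a strict gain because $k-1>m$. $\square$

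**The instance.** We maximize $f(S)$ subject to $|S|\le k$, where
$$f(S)=\min\{h(S),M\},\qquad M=h(O)/c.$$
The function $f$ is monotone and submodular, and its unique optimum is $O$, with $OPT=h(O)=cM$. The number $M$ does not depend on which $k$-set is chosen as $O$. By (4.2), $h(O)$ is a sum of $k$ marginal values, each between $pq^m\ge p(1-\epsilon)$ and $p$. Hence
$$(1-\epsilon)^2\le M\le1-\epsilon. \tag{4.3}$$

Let $L=d/p=d^2m/c$. Bernoulli's inequality $1-px\le q^x$ gives $u(S)\le q^{|S|}$, and therefore
$$h(S)\ \ge\ 1-q^{|S|}\ \ge\ 1-e^{-d}\ \ge\ M\qquad\text{whenever }|S|\ge L. \tag{4.4}$$

**Curvature.** Let $T\subseteq X$. If $h(O\cup T)\ge M$, then
$$f(O+T)-f(O)\ \ge\ M-cM\ \ge\ (1-c)f(T).$$

Otherwise $f=h$ on all subsets of $O\cup T$. Put $a=|T\cap O|$ and $b=|T\setminus O|$. Then $u(O\cup T)=u(O)q^b$. By (4.2), each of the $a$ repeated elements contributes at least $p\,u(O\cup T)$ to $f(O+T)$. So
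$$f(O+T)-f(O)\ \ge\ u(O)\,\big(1-q^b+apq^b\big).$$
The first factor is $1-cM\ge1-c$. The second is at least $f(T)$, since by submodularity
$$h(T)\ \le\ h(T\setminus O)+\sum_{j\in T\cap O}h_{T\setminus O}(j)\ =\ 1-q^b+apq^b.$$

Thus (2.1) holds with $S=O$. For $T=X\setminus O$ we have $|T|=n-k\ge L$, so $f(T)=M>0$ by (4.4), and (2.1) is an equality. The curvature with respect to $O$ is therefore exactly $c$.

**Analysis.** Choose $O$ uniformly at random among the $k$-subsets of $X$, and compare $f$ with
$$g(S)=\min\{1-q^{|S|},M\},$$
which does not depend on $O$. We have $f(S)=g(S)$ when $|S\cap O|\le m$, by (4.1), and when $|S|\ge L$, by (4.4). For a fixed $S$ with $|S|<L$, a union bound over its $m$-subsets gives
$$\Pr[f(S)\ne g(S)]\ \le\ \binom{|S|}{m}\Big(\frac kn\Big)^m\le\Big(\frac{eLk}{mn}\Big)^m\le\Big(\frac{ed^3m}{cn}\Big)^m\le2^{-m}. \tag{4.5}$$

Next, $1/q=1+c/(dm-c)\le1+c/k$, so $q^k\ge e^{-c}$. By (4.3), every feasible set $A$ satisfies
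$$g(A)\ \le\ 1-e^{-c}\ =\ \frac{\rho}{M}\,OPT\ \le\ (1+\beta/2)\,\rho\,OPT. \tag{4.6}$$

Consider an algorithm making at most $Q$ queries, and fix its random bits. It is then a decision tree of depth at most $Q$ with feasible sets at the leaves. Answering according to $g$ determines at most $Q$ queries and an output $A$, all independent of $O$. By (4.5), $f$ and $g$ agree on all these sets except with probability at most $(Q+1)2^{-m}$. When they agree, the run on $f$ follows the same path and returns $A$, whose value is bounded by (4.6).

Averaging over the random bits, we find a choice of $O$ for which the output has value above $(1+\beta/2)\rho\,OPT$ with probability at most $(Q+1)2^{-m}$. Achieving the factor $(1+\beta)\rho$ with constant probability therefore requires $Q+1=\Omega(2^m)$. Since no output is worth more than $OPT$, achieving it in expectation requires $Q+1\ge\frac12\beta\rho\,2^m$. As $m=\Omega(n)$, the theorem follows. $\square$

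**Remark (Submodular Welfare).** The estimates above use only $1\le m\le cn/(6d^3)$. Take a constant number $t\ge6d^3/c$ of players and $n=tk$ items. Partition the items uniformly at random into $k$-sets $O_1,\dots,O_t$, and give player $i$ the function $f$ built from $O_i$.

The exchanges in Lemma 4.2 turn any set into a subset or superset of $O$ of the same size, without lowering $h$. Marginal values within $O$ are at least $pq^m$, and those on top of $O$ are at most $pq^m$. Hence $f(S)\le f(O)+pq^m(|S|-k)$ for all $S$. Summing over the players shows that the hidden partition is an optimal allocation. The curvature inequalities also add up over the players.

Under $g$, every allocation has value at most $t(1-q^k)$, by concavity. The argument above, with $Q+t$ in place of $Q+1$, gives the same lower bound for this problem. The players here have different utilities, whereas in [18] they can be taken identical.
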